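# Information Leakage of Nonlinear Generative Models: Exact Limits of Secure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strictly nonlinear Gaussian generative models have been predicted to be secure without coding. We determine how much they reveal. For $K$ binary labels observed in noise through a public Gaussian field, we find the largest information that the observation carries about *any* secret of length $k$ computed from the labels. For $k$ proportional to $K$, we give a single-letter formula valid at every load and noise level. Above a critical load, we also give the exact asymptotics for $\sqrt K\ll k\ll K$. There, a field of lowest order $\lambda\ge3$ hides all secrets of length $k$ if and only if $k=o(K^{1-1/\lambda})$.

No polynomial encoder of degree $\lambda$ with a positive information rate has a better exponent. Pure Gaussian fields moreover minimize the sum of leakage and gap to capacity, including the leading constant. Finally, the wiretap scheme of Bereyhi et al. leaks at a positive rate for every fixed order. A change of covariance makes it semantically secure at all rates below Wyner's limit.

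**Index Terms:** Nonlinear generative models, Gaussian random fields, information leakage, Mrs. Gerber's lemma, wiretap channel.

## I. Introduction

A linear generative model always reveals something about its parameters. Nonlinear models can behave differently. Sourlas used them as error-correcting codes [2], and Fyodorov suggested that they could encrypt a signal even when the codebook is public [3]. Using the replica method, Bereyhi, Loureiro, Krzakala, Müller and Schulz-Baldes [1] found that above a critical load the optimal estimate from a strictly nonlinear model is uncorrelated with the labels. They concluded that such models need no secure coding, and that a random prefix suffices to reach Wyner's secrecy capacity [4].

Zero correlation concerns the labels one at a time. An eavesdropper may instead want a block of labels, a parity, or the class to which the label vector belongs. The question behind [1] is therefore which *functions* of the labels a nonlinear model hides. We answer it by maximizing the leakage over all functions with a given output length.

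### A. Contributions and Tools

- We find the worst-case leakage for secrets of linear length (Theorem 1).
- We locate the load above which short secrets are protected, and compute their leakage with the exact constant (Theorem 2).
- We show that Gaussian fields are optimal among polynomial encoders of the same degree (Theorem 3), and that one public field protects all small sets of labels at once (Theorem 4).
- We disprove the fixed-order secrecy claim of [1] and repair the scheme (Section V-B).

Conditioning on a secret gives the labels an arbitrary prior with no product structure. We split this prior into self-averaging parts and bound each part by a Hamilton–Jacobi equation, whose initial condition is controlled by Mrs. Gerber's lemma. Hypercontractivity then lets us descend to sublinear lengths. No replica assumption is used.

### B. Notation

Logarithms are natural. For $\mathbf u,\mathbf v\in\mathbb R^K$ we write $\langle\mathbf u;\mathbf v\rangle=\mathbf u^{\mathsf T}\mathbf v/K$. The density of $\mathcal N(0,v)$ is $\varphi_v$, and $\zeta$ is a standard Gaussian variable. The $L^j$ norm of a random variable is $\|\cdot\|_j$. We write $a\ll b$ for $a/b\to0$ and $a\sim b$ for $a/b\to1$.

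## II. Statement of the Problem

Let $\mathbf s$ be uniform on $\{\pm1\}^K$. We observe
$$\mathbf y=\mathcal V(\mathbf s)+\mathbf w,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N),\quad \sigma>0 .$$
The field $\mathcal V$ is public. Its $N$ components are independent centered Gaussian processes with
$$\mathbb E\,\mathcal V_i(\mathbf u)\mathcal V_i(\mathbf u')=\Phi(\langle\mathbf u;\mathbf u'\rangle),\qquad \Phi(x)=\sum_{\ell\ge1}c_\ell x^\ell .$$
We assume $c_\ell\ge0$, $\Phi(1)=1$ and $\Phi'(1)<\infty$. The *lowest order* $\lambda$ is the first $\ell$ with $c_\ell>0$. The field is *pure* if $\Phi(x)=x^\lambda$. We can write $\mathcal V_i(\mathbf u)=\mathbf g_i^{\mathsf T}\phi(\mathbf u)$ with standard Gaussian vectors $\mathbf g_i$ and unit vectors $\phi(\mathbf u)$.

Limits are taken with the load $K/N\to R\in(0,\infty)$. We set
$$\theta=\frac1{1+\sigma^2},\qquad \mathcal C=\mathcal C(\sigma)=\frac12\log\Big(1+\frac1{\sigma^2}\Big).$$

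### A. Secrets and Their Leakage

**Definition 1.** A *secret of length $k$* is a possibly randomized function $W$ of $\mathbf s$ that takes at most $e^k$ values and does not depend on the field or the noise. The worst-case leakage is
$$\mathcal L_K(k)=\sup_W I(W;\mathbf y\mid\mathcal V).$$

Some restriction on how $W$ depends on the field is necessary, since otherwise $W$ could be a quantized version of $\mathcal V(\mathbf s)$. Theorem 4 allows the secret to be picked from an exponentially large family after the field is published.

### B. Some Earlier Studies

For i.i.d. priors, replica formulas for the mutual information have been proved for linear models [5], [6], generalized linear models [7] and spiked tensors [8]. Our interpolation for one observation follows [7]. The Hamilton–Jacobi method is due to Mourrat [9]; see [10] for its recent use for perceptrons. The i.i.d. case of Theorem 1 is within reach of these methods. The new points here are the maximization over all secrets and the analysis below the linear scale.

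In spiked matrix and tensor models, the likelihood ratio below the detection threshold is studied in [11], [12], again for i.i.d. priors. For memoryless channels, the maximization over secrets of linear length is settled by Mrs. Gerber's lemma [13], [14] and vector quantization [15]. To our knowledge, Theorem 1 is the first analogue for a Gaussian field, even a linear one. Hiding all functions of a high-entropy input is known in cryptography as entropic security [16]. Obtaining semantic security from super-exponential concentration is an idea of [17].

## III. Corresponding Spin Glass with an Arbitrary Prior

Let $\mathbf s$ have any prior $\pi$, and let $\pi_0$ be the uniform prior. We keep the first $n\le N$ observations and add $\mathbf z_t=t\mathbf s+\mathbf b_t$, where $\mathbf b$ is a Brownian motion in $\mathbb R^K$. Define
$$\Lambda_{\mathbf u}=e^{\mathbf u^{\mathsf T}\mathbf z_t-tK/2}\prod_{i\le n}\frac{\varphi_{\sigma^2}(y_i-\mathcal V_i(\mathbf u))}{\varphi_{1+\sigma^2}(y_i)},$$
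$$Z_\pi(n,t)=\sum_{\mathbf u}\pi(\mathbf u)\Lambda_{\mathbf u},\qquad D_\pi(n,t)=\mathbb E\log Z_\pi(n,t).$$
The partition function $Z_\pi$ is a likelihood ratio. Its reference law makes the $y_i$ independent $\mathcal N(0,1+\sigma^2)$ variables and sets $\mathbf z_t=\mathbf b_t$, all independent of the field. We write $\mathbb E_0$ for expectation under this law. A bivariate Gaussian integral gives
$$\mathbb E_0\Lambda_{\mathbf u}\Lambda_{\mathbf u'}=\big(1-\theta\Phi(\langle\mathbf u;\mathbf u'\rangle)\big)^{-n}e^{tK\langle\mathbf u;\mathbf u'\rangle}.\tag{1}$$

Let $\pi_W$ be the law of the uniform labels given $W$. By the chain rule,
$$N\mathcal C-I(\mathbf s;\mathbf y\mid\mathcal V,W)=\mathbb E D_{\pi_W}(N,0),\qquad I(W;\mathbf y\mid\mathcal V)=\mathbb E D_{\pi_W}(N,0)-D_{\pi_0}(N,0).\tag{2}$$

### A. The Variational Problem

For $\kappa\in[0,\log2]$, let $S_\kappa\in\{\pm1\}$ have entropy $\log2-\kappa$. Define
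$$\psi_\kappa(t)=\frac t2-I(S_\kappa;\sqrt t\,S_\kappa+\zeta),\qquad \psi^*_\kappa(m)=\sup_{t\ge0}\Big\{\frac{tm}2-\psi_\kappa(t)\Big\},$$
$$G(m)=-\frac12\log(1-\theta\Phi(m)),\qquad \mathcal F(\kappa)=\max_{m\in[0,1]}\Big\{\frac{G(m)}R-\psi_\kappa^*(m)\Big\}.$$
The functions $\psi_\kappa$ and $G$ are convex and increasing. If $S_\kappa$ has mean $\beta$, the I-MMSE relation gives
$$2\psi_\kappa'(t)=\beta^2+(1-\beta^2)^2t+O(t^2),\qquad\text{where }\beta^2\sim2\kappa\text{ as }\kappa\to0.\tag{3}$$
Also $2\psi_0'(t)\le t$. Hence $\psi_0^*(m)\ge m^2/4$, and $\psi_0^*(m)\sim m^2/4$ as $m\to0$.

We need two loads:
$$R^\star=\sup_{0<m\le1}\frac{G(m)}{\psi_0^*(m)},\qquad R_{\rm Th}=2\theta c_2 .$$
Letting $m\to0$ shows that $R_{\rm Th}\le R^\star$. The load $R^\star$ is finite exactly when $\lambda\ge2$, and $\mathcal F(0)=0$ exactly when $R\ge R^\star$.

### B. Main Results

**Theorem 1 (Long secrets).** *Let $k/K\to\kappa\in[0,\log2]$. For every $\Phi$, $\sigma$ and $R$,*
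$$\lim_{K\to\infty}\frac{\mathcal L_K(k)}K=\mathcal F(\kappa)-\mathcal F(0).$$
*The index of an optimal vector quantizer of the labels attains the limit. Moreover, $D_{\pi_0}(N,0)/K\to\mathcal F(0)$.*

**Theorem 2 (Short secrets).**

*(a) If $R<R^\star$, a one-bit secret leaks: $\liminf I(s_1s_2;\mathbf y\mid\mathcal V)>0$.*

*(b) If $R>R^\star$ and $\sqrt K\ll k\ll K$, then*
$$\mathcal L_K(k)\sim\begin{cases}\dfrac{R_{\rm Th}}{R-R_{\rm Th}}\,\dfrac{k^2}{K},&\lambda=2,\\[3mm] \dfrac{c_\lambda N}{2(1+\sigma^2)}\Big(\dfrac{2k}K\Big)^{\lambda},&\lambda\ge3.\end{cases}\tag{4}$$
*The gap to capacity, $N\mathcal C-I(\mathbf s;\mathbf y\mid\mathcal V)$, is of smaller order than (4).*

*Proof.* Both theorems are proved in Appendix D. ∎

Since $\mathcal L_K(k)$ is nondecreasing in $k$, we obtain the following picture.

**Conclusion 1.** A field with a linear term leaks a one-bit secret at every load. For $\lambda\ge3$ and $R>R^\star$, the unnormalized leakage $\mathcal L_K(k)$ vanishes if and only if $k=o(K^{1-1/\lambda})$.

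**Remark 1.** Conjecture 1 of [1] places the transition exactly at $\mathcal C/\log2$ for large fixed orders. We have $G(1)=\mathcal C$ and $\psi_0^*(1)=\log2$. At $m=1$ the slope of $G$ is finite. That of $\psi_0^*$ is infinite, because the scalar MMSE is positive at every $t$. Thus $R^\star>\mathcal C/\log2$, and the information rate is below $\mathcal C$ between these two loads. The conjecture therefore fails at every finite order.

## IV. Gaussian Fields versus Other Polynomial Models

A pure field of order $\lambda$ is a polynomial of degree at most $\lambda$ in the labels. We now compare it with all other such encoders. We start with the secret that does the most damage.

**Lemma 1.** *Let $1\ll k\ll K$ and $\beta=\sqrt{2k/K}$. For every Hilbert-space-valued polynomial $\mathbf x(\mathbf s)$ of degree at most $\lambda$, some secret of length $k$ satisfies*
$$\mathbb E\|\mathbf x-\mathbb E[\mathbf x\mid W]\|^2\le\big(1-(1-o(1))\beta^{2\lambda}\big)\,\mathbb E\|\mathbf x\|^2 .$$
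*There is also a quantizer with at most $e^k$ binary codewords and $\mathbb E\langle\mathbf s;\mathbf c_W\rangle\ge(1-o(1))\beta$.*

*Proof.* Draw $\lfloor e^k\rfloor$ independent uniform codewords, and let $W$ be the first index that maximizes $\langle\mathbf s;\mathbf c_W\rangle$. Averaged over the codebook, the entrywise product $\mathbf e=\mathbf s\odot\mathbf c_W$ is exchangeable and independent of $\mathbf s$. Its empirical mean $\bar e$ is a maximum of independent binomial averages. Moderate deviations and Hoeffding's bound give $\bar e/\beta\to1$ in every $L^p$.

The variables $b_j=\mathbb E[e_1\cdots e_j\mid\bar e]$ satisfy $K\bar e\,b_j=jb_{j-1}+(K-j)b_{j+1}$. Since $K\beta^2\to\infty$, induction gives $b_j/\beta^j\to1$ in every $L^p$. Hence $\beta_j:=\mathbb Eb_j\sim\beta^j$.

Let $\mathbf x^{(j)}$ be the degree-$j$ part of the multilinear expansion of $\mathbf x$. By orthogonality of monomials, the estimator $\sum_j\beta_j\mathbf x^{(j)}(\mathbf c_W)$ has error $\sum_j(1-\beta_j^2)\mathbb E\|\mathbf x^{(j)}\|^2$. For each claim, fix a codebook that is at least as good as the average. ∎

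**Theorem 3 (Optimality).** *Let $\mathbf x:\{\pm1\}^K\to\mathbb R^N$ have degree at most $\lambda$ and $\mathbb E\|\mathbf x\|^2\le N$. Let $\mathbf y=\mathbf x(\mathbf s)+\mathbf w$.*

*(a) If $1\ll k\ll K$, some secret of length $k$ satisfies*
$$I(W;\mathbf y)+\big[N\mathcal C-I(\mathbf s;\mathbf y)\big]\ge(1-o(1))\frac{N}{2(1+\sigma^2)}\Big(\frac{2k}K\Big)^\lambda .$$
*The same holds for a public random encoder, with $W$ chosen independently of it.*

*(b) Suppose $I(\mathbf s;\mathbf y)\ge aN$ for a fixed $a>0$, and $K^{1-1/\lambda}\ll k\le K$. Then for some set $A$ of $k$ labels, the law of $(\mathbf s_A,\mathbf y)$ has total variation distance at least $\frac9{16}81^{-\lambda}-o(1)$ from the product of its marginals.*

*Proof.* (a) The left side is $N\mathcal C-I(\mathbf s;\mathbf y\mid W)$. If $\mathbb E\|\mathbf x-\mathbb E[\mathbf x\mid W]\|^2\le N(1-q)$, the Gaussian entropy bound gives
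$$N\mathcal C-I(\mathbf s;\mathbf y\mid W)\ge-\frac N2\log(1-\theta q)\ge\frac{N\theta q}2.\tag{5}$$
Now apply Lemma 1. A random encoder is a polynomial with values in the Hilbert space of square-integrable random vectors, so it is covered too.

(b) Center $\mathbf x$, and let $\nu_i$ be the eigenvalues of its covariance. Then $\sum\nu_i\le N$ and $\frac12\sum\log(1+\nu_i/\sigma^2)\ge aN$. For a large constant $B$, the eigenvalues above $B$ contribute at most $aN/2$ to the second sum. The others therefore add up to at least $a\sigma^2N$. Let $\mathbf x',\mathbf y'$ be the projections onto their eigenspaces.

A random $k$-set contains a given monomial with probability at least $((k-\lambda)/K)^\lambda$. So for some $A$, the vector $\mathbf v=\mathbb E[\mathbf x'\mid\mathbf s_A]$ has $M=\mathbb E\|\mathbf v\|^2\to\infty$. Consider $T=\mathbf v^{\mathsf T}\mathbf y'$.

Under the product law, $\mathbb ET^2\le(B+\sigma^2)M$. Under the joint law, $T$ equals $\mathbf v^{\mathsf T}\mathbf x'$ plus noise of variance $\sigma^2M$. The polynomial $P=\mathbf v^{\mathsf T}\mathbf x'$ has mean $M$ and degree at most $2\lambda$, so $\mathbb EP^4\le81^\lambda(\mathbb EP^2)^2$ by Bonami's inequality [18]. The Paley–Zygmund inequality gives $\Pr\{|P|\ge M/2\}\ge\frac9{16}81^{-\lambda}$. The event $|T|\ge M/4$ thus separates the two laws. ∎

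**Conclusion 2.** For $\lambda\ge3$, $R>R^\star$ and $\sqrt K\ll k\ll K$, the pure Gaussian field meets bound (a) with equality. Backing off to any positive information rate cannot improve the exponent $1-1/\lambda$.

## V. Consequences for Secure Learning

### A. Security of One Public Field

Let $d_\pi(\mathcal V)$ be the total variation distance between $\mathcal N(\mathbf 0,(1+\sigma^2)\mathbf I_N)$ and the law of $\mathbf y$ under prior $\pi$ and field $\mathcal V$.

**Theorem 4.** *Let $\lambda\ge3$, $R>R^\star$ and $k=o(K^{1-1/\lambda})$. For any fixed family of $e^{O(K)}$ priors with $\pi\le e^k\pi_0$, we have $\max_\pi d_\pi(\mathcal V)\to0$ in probability.*

There are at most $3^K$ ways to fix a set of labels. For a typical field, the output therefore looks like white noise whichever $k$ labels are fixed, and whatever their values.

*Proof.* We may increase $k$ so that $k\gg\sqrt K$. By (17) below and Pinsker's inequality, $\mathbb Ed_\pi\to0$ uniformly. For two fields with coefficients $\mathbf g,\mathbf g'$,
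$$|d_\pi(\mathcal V)-d_\pi(\mathcal V')|\le\sigma^{-1}\mathbb E_\pi\|\mathcal V(\mathbf s)-\mathcal V'(\mathbf s)\|\le\sigma^{-1}\sqrt{\nu}\,\|\mathbf g-\mathbf g'\|,$$
where
$$\nu^2=\|\mathbb E_\pi\phi\phi^{\mathsf T}\|_F^2=\mathbb E_{\pi\otimes\pi}\Phi(\langle\mathbf u;\mathbf u'\rangle)^2 .$$
Gaussian concentration gives
$$\Pr\{d_\pi\ge\mathbb Ed_\pi+x\}\le e^{-\sigma^2x^2/(2\nu)}.\tag{6}$$
By (16) below, $\nu=O((k/K)^\lambda)=o(1/K)$. A union bound completes the proof. ∎

### B. The Wiretap Channel

The scheme of [1] feeds a message and a random prefix, after a public permutation, into a pure field. The message is then a fixed fraction of the labels.

**Corollary 1.** *If $|A|/K\to a>0$, then $\liminf I(\mathbf s_A;\mathbf y\mid\mathcal V)/N>0$ for every $\Phi$, $\sigma$ and $R$. Hence the scheme of [1] is not weakly secure at any fixed order.*

*Proof.* Let $R\ge R^\star$, so that $D_{\pi_0}(N,0)=o(N)$. Given $\mathbf s_A$ and the field, the normalized MMSE of $\mathcal V(\mathbf s)$ tends to $1-\Phi(a)$. By (2) and (5), the leakage rate is at least $G(a)>0$.

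For $R<R^\star$, split $A$ into disjoint pairs. Their parities are independent, so their joint leakage is at least the sum of their separate leakages. Apply Theorem 2(a). ∎

The heuristic argument in [1] treats the field as strictly nonlinear in the prefix once the message is fixed. Its covariance in the prefix is in fact $\Phi(a+(1-a)x)$, which has constant and linear terms. Removing these terms repairs the scheme.

Let $\mathbf u$ consist of $K_1$ message labels and a uniform prefix $\mathbf r$ of $K_2$ labels, with $K_i/N\to R_i$ and $K=K_1+K_2$. The legitimate receiver has noise level $\sigma_1$ and the eavesdropper has $\sigma_2>\sigma_1$.

**Proposition 1.** *Let $0<R_1\log2<\mathcal C(\sigma_1)-\mathcal C(\sigma_2)$ and $\epsilon>0$. There are $R_2$ and a fixed even $p$ such that the Gaussian field with covariance*
$$\Psi(\mathbf u,\mathbf u')=\langle\mathbf r;\mathbf r'\rangle^3\langle\mathbf u;\mathbf u'\rangle^p$$
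*has the following two properties.*

1. *With probability tending to one, the legitimate receiver recovers all but a fraction $\epsilon$ of the message.*
2. *The total variation distance between the eavesdropper's observation and white noise, maximized over all messages, tends to zero in probability.*

*Proof.* Choose $R_2$ and $\delta>0$ with
$$R_2\log2>\mathcal C(\sigma_2)+2\delta,\qquad (R_1+R_2)\log2<\mathcal C(\sigma_1)-2\delta .$$
Call $\mathbf u,\mathbf u'$ *near* if $\langle\mathbf u;\mathbf u'\rangle>1-\eta$. Take $\eta$ so small that $\eta K\le\min\{K_2,\epsilon K_1\}$ and each point is near at most $e^{N\delta}$ points.

If $\langle\mathbf u;\mathbf u'\rangle<-1+\eta$, then $\langle\mathbf r;\mathbf r'\rangle\le0$ and $\Psi\le0$. So all pairs that are not near have $\Psi\le(1-\eta)^p|\langle\mathbf r;\mathbf r'\rangle|^3$. Identity (1) holds with $\Psi$ in place of $\Phi$. For large $p$, at both noise levels, these pairs therefore satisfy
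$$\mathbb E_0\Lambda_{\mathbf u}\Lambda_{\mathbf u'}\le\exp\big(\min\{N\delta,K_2/8\}\,|\langle\mathbf r;\mathbf r'\rangle|^3\big).\tag{7}$$

The receiver outputs any $\mathbf u'$ with $\Lambda_{\mathbf u'}\ge e^{N(\mathcal C(\sigma_1)-\delta)}$. The true $\mathbf u$ qualifies with high probability, by the law of large numbers. When $\mathbf u$ is sent, $\mathbb E\Lambda_{\mathbf u'}=\mathbb E_0\Lambda_{\mathbf u}\Lambda_{\mathbf u'}$. By (7) and Markov's inequality, the probability that some point not near $\mathbf u$ qualifies is at most $2^Ke^{-N(\mathcal C(\sigma_1)-2\delta)}\to0$.

For secrecy, fix the message and truncate as in [19]:
$$\tilde Z=2^{-K_2}\sum_{\mathbf r}\Lambda_{\mathbf u}\mathbf 1\{\Lambda_{\mathbf u}\le e^{N(\mathcal C(\sigma_2)+\delta)}\}.$$
Then $\mathbb E_0\tilde Z\to1$ and
$$\mathbb E_0\tilde Z^2\le2^{-K_2}e^{N(\mathcal C(\sigma_2)+2\delta)}+\mathbb E\,e^{K_2|\langle\mathbf r;\mathbf r'\rangle|^3/8}\to1 .$$
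The last limit holds because the integrand tends to one in probability and is bounded in $L^2$. Hence the expected total variation distance vanishes, uniformly in the message. Finally, (6) holds with $\nu=O(K^{-3/2})$, which permits a union bound over all messages. ∎

## VI. Conclusions and Final Remarks

Strictly nonlinear models do protect their parameters without coding, up to a limit set by their lowest order. Above the critical load, order $\lambda\ge3$ hides every secret much shorter than $K^{1-1/\lambda}$. No polynomial model of that degree with a positive information rate does better. Protecting a message of linear length at fixed order requires a covariance that treats it differently from the other labels.

We have not determined the exact leakage for $k=O(\sqrt K)$, or for sublinear $k$ at loads $R\le R^\star$. The decoder in Proposition 1 is an exhaustive search, and its guaranteed bit error rate is small but not vanishing.

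## Appendix A: Adding One Observation

Fix $\pi$ and $(n,t)$. Let $\mathbf u^1,\mathbf u^2$ be independent posterior samples, and put $\rho=\langle\mathbf u^1;\mathbf u^2\rangle$. Each sample has the same joint law with the data as $\mathbf s$. We use three general facts.

First, a likelihood ratio $\ell$ evaluated at a sample from its numerator satisfies
$$\Pr\{\ell\le x\}\le x,\qquad\text{and hence}\qquad \mathbb E|\log\ell|\le\mathbb E\log\ell+2.\tag{8}$$

Second, for $0\le F\le1$ put $X=\sum_{\mathbf u,\mathbf u'}\pi(\mathbf u)\pi(\mathbf u')\Lambda_{\mathbf u}\Lambda_{\mathbf u'}F(\langle\mathbf u;\mathbf u'\rangle)$. Since $X\le Z_\pi^2$,
$$\mathbb EF(\rho)=\mathbb E_0[X/Z_\pi]\le\mathbb E_0\sqrt X\le\sqrt{\mathbb E_0X}.\tag{9}$$

Third, let $\hat{\mathbf s}$ and $\Sigma$ be the posterior mean and covariance, and let $\tilde{\mathbf b}$ be the innovation Brownian motion. Itô's formula gives the filtering equations (see [20])
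$$d\log Z_\pi=\tfrac12\|\hat{\mathbf s}\|^2dt+\hat{\mathbf s}^{\mathsf T}d\tilde{\mathbf b},\qquad d\hat{\mathbf s}=\Sigma\,d\tilde{\mathbf b}.\tag{10}$$
Thus $\partial_tD_\pi=\frac K2\mathbb E\rho$ and $\partial_t\mathbb E\rho=\mathbb E\|\Sigma\|_F^2/K$.

**Lemma 2.** *Let $\Delta=D_\pi(n+1,t)-D_\pi(n,t)$ and $q=\mathbb E\Phi(\rho)$. With constants that depend only on $\sigma$,*
$$0\le\Delta+\tfrac12\log(1-\theta q)\le O\big((\operatorname{Var}\Phi(\rho))^{1/4}\big),\tag{11}$$
$$\Delta\le\tfrac\theta2q+O\big(\mathbb E|\Phi(\rho)|^{3/2}\big),\tag{12}$$
$$\mathbb E\operatorname{Var}(\log Z_\pi\mid\mathbf s)\le O\big(n\|\Phi(\rho)\|_2\big)+tK\,\mathbb E\rho.\tag{13}$$

*Proof.* Let $\mu$ be the current posterior and put $x_{\mathbf u}=\sqrt a\,\mathcal V_{n+1}(\mathbf u)$. Given the data and the field, $y=x_{\mathbf s}+\sqrt v\,\zeta$ has density $p(y)=\sum_{\mathbf u}\mu(\mathbf u)\varphi_v(y-x_{\mathbf u})$. Let $h(a,v)$ be its expected entropy. Then $\Delta=\frac12\log(2\pi e/\theta)-h(1,\sigma^2)$.

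The second derivative of $\int p\log p$ in $x_{\mathbf u},x_{\mathbf u'}$ is
$$\mathbf 1\{\mathbf u=\mathbf u'\}\mu(\mathbf u)\!\int\!\varphi_v''(y-x_{\mathbf u})\log p+\mu(\mathbf u)\mu(\mathbf u')\!\int\!\frac{\varphi_v'(y-x_{\mathbf u})\varphi_v'(y-x_{\mathbf u'})}p .$$
Also $\int p''\log p=-\int p'^2/p$. Gaussian integration by parts and the heat equation now give
$$\partial_vh=\tfrac12\mathbb E\,\xi^1\xi^2,\qquad \partial_ah=\tfrac12\mathbb E\big[(1-\Phi(\rho'))\xi^1\xi^2\big].\tag{14}$$
Here the two samples come from the posterior updated by $y$, their overlap is $\rho'$, and $\xi^j=(y-x_{\mathbf u^j})/v$ has law $\mathcal N(0,1/v)$.

*Proof of (11).* The $\mu$-mean of $\mathcal V_{n+1}$ has second moment $q$. The Gaussian entropy bound gives the left inequality.

For the right one, follow the path $v=\sigma^2+(1-a)(1-q)$ for $0\le a\le1$. At $a=0$ the entropy is $\frac12\log2\pi e(1+\sigma^2-q)$. Along the path,
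$$\frac{dh}{da}=\tfrac12\mathbb E[(q-\Phi(\rho'))\xi^1\xi^2]=O(\|\Phi(\rho')-q\|_2).$$
Apply (9) to the single new observation, with prior $\mu$. The factor in (1) is then at most $1+\sigma^{-2}$. This gives $\mathbb E(\Phi(\rho')-q)^2=O(\sqrt{\operatorname{Var}\Phi(\rho)})$, as required.

*Proof of (12).* Take $(a,v)=(1,\sigma^2)$ and write $p/\varphi_{1+\sigma^2}=1+\ell_1+\ell_2$. Here $\ell_1=\theta y\sum_{\mathbf u}\mu(\mathbf u)x_{\mathbf u}$ is the projection onto $y$ under the reference law. By (1),
$$\mathbb E_0\ell_1^2=\theta q,\qquad \mathbb E_0\ell_2^2=O(\mathbb E\Phi(\rho)^2),$$
where we also average over the earlier data. Given those data, $\ell_1$ is a product of two independent Gaussians, so $\mathbb E_0|\ell_1|^3=O(\mathbb E|\Phi(\rho)|^{3/2})$. For $x=\ell_1+\ell_2\ge-1$,
$$(1+x)\log(1+x)-x\le\tfrac12x^2+\tfrac12x^2\min\{|x|,1\}\le\tfrac12x^2+4|\ell_1|^3+2\ell_2^2 .$$
Taking expectations gives (12).

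*Proof of (13).* Apply (14) to observation $i$, with $\mu$ the posterior given the other observations. Rescaling $y$ shows that $a\partial_ah+v\partial_vh=\frac12$. Hence $\mathbb E\xi^1\xi^2-\theta=\theta\,\mathbb E[\Phi(\rho)\xi^1\xi^2]$. Regarding $\log Z_\pi$ as a function of $(\mathbf g,\mathbf y,\mathbf z_t)$, we have
$$\mathbb E\|\partial_{\mathbf g_i}\log Z_\pi\|^2=\mathbb E[\Phi(\rho)\xi^1\xi^2],\qquad \mathbb E(\partial_{y_i}\log Z_\pi)^2=\mathbb E\xi^1\xi^2-\theta,\qquad \partial_{\mathbf z_t}\log Z_\pi=\hat{\mathbf s}.$$
The first two quantities are $O(\|\Phi(\rho)\|_2)$. Substitute $y_i=\mathbf g_i^{\mathsf T}\phi(\mathbf s)+w_i$ and apply the Gaussian Poincaré inequality in $(\mathbf g,\mathbf w,\mathbf b_t)$. ∎

## Appendix B: Variational Bounds

We treat two scalings together.

- **Linear scaling.** Here $k/K\to\kappa$. Put $\varepsilon=1$, $\psi=\psi_\kappa$, and $\Gamma=G/R$ on $[0,1]$.
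- **Quadratic scaling.** Here $\lambda=2$, $R>R^\star$ and $\sqrt K\ll k\ll K$. Put $\varepsilon=k/K$, $\psi(t)=t+t^2/4$, and $\Gamma(m)=\gamma m^2/4$ on $[0,\infty)$, where $\gamma=R_{\rm Th}/R<1$.

In both, $K\varepsilon^2\to\infty$. A sequence of priors is *admissible* if $\pi\le e^{k+o(K\varepsilon)}\pi_0$. With $\psi^*$ defined from $\psi$ as in Section III-A, put
$$f_\pi(\tau,t)=\frac{D_\pi(\lfloor\tau N\rfloor,\varepsilon t)}{K\varepsilon^2},\qquad g(\tau,t)=\max_m\Big\{\frac{tm}2+\tau\Gamma(m)-\psi^*(m)\Big\}$$
for $\tau\in[0,1]$ and $t\ge0$. By convex duality, $g(0,\cdot)=\psi$.

**Proposition 2.** *For admissible priors and fixed $t$ and $m$,*
$$f_\pi(1,t)\le g(1,t)+o(1),\qquad f_\pi(1,0)\ge f_\pi(0,2\Gamma'(m))+\Gamma(m)-m\Gamma'(m)-o(1).$$

The proof uses an a priori bound. There is a constant $B$ such that, for admissible priors and every fixed $j$,
$$\|\rho/\varepsilon\|_j\le B(1+t)+o(1)\quad\text{at }(n,\varepsilon t),\tag{15}$$
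uniformly in $n\le N$ and bounded $t$. This is trivial in the linear scaling. Appendix C proves it in the quadratic scaling, using only the linear case of Proposition 2.

*Proof.* By (10), (12) and (15), the functions $f_\pi$ are locally uniformly Lipschitz, up to a vanishing rounding error.

*Step 1: Reduction to self-averaging priors.* Call a sequence of priors *self-averaging* if $\mathbb E|\log Z_\pi-D_\pi|=o(K\varepsilon^2)$ at every fixed $(\tau,t)$. Increments of $\log Z_\pi$ are log-likelihood ratios. By (8), it therefore suffices to check rational points.

Fix finitely many such points and $\eta>0$. Let $J(\mathbf s)$ list the integer parts of $\mathbb E[\log Z_\pi\mid\mathbf s]/(\eta K\varepsilon^2)$ at these points. By (8), its entries have bounded first moments, so $H(J)=O(1)$.

Let $\pi_J$ be the prior conditioned on $J$. Then $\log Z_{\pi_J}-\log Z_\pi$ is a log-likelihood ratio with mean in $[0,H(J)]$. By (13) and (15), $\mathbb E\operatorname{Var}(\log Z_\pi\mid\mathbf s)=O(K\varepsilon^2)$. At the $l$-th point we thus have
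$$\mathbb E\Big|\frac{\log Z_{\pi_J}}{K\varepsilon^2}-\eta J_l\Big|\le\eta+o(1).$$

Now let the points exhaust the rationals and let $\eta\to0$. Do this so slowly that the sum of these errors vanishes and $H(J)=o(K\varepsilon^2)$. By Markov's inequality, all cells of $J$ outside a set of mass $o(1)$ are self-averaging and have mass $e^{-o(K\varepsilon^2)}$. They are therefore admissible.

Merge the remaining cells into one. If its mass is at least $K^{-2}$, it is admissible and its $f$ is bounded. Otherwise use $D=O(K)$. In either case it contributes $o(1)$ to $\mathbb Ef_{\pi_J}$. Since $\mathbb Ef_{\pi_J}-f_\pi\to0$ and both claims are affine in $f_\pi$, we may assume that $\pi$ is self-averaging.

*Step 2: The overlap concentrates.* Fix $\tau$. Put $Q_t=\|\hat{\mathbf s}_{\varepsilon t}\|^2/(K\varepsilon)$ and $m(t)=\mathbb EQ_t=2\partial_tf_\pi$. By (10), the increment of $\log Z_\pi/(K\varepsilon^2)$ over $[t,t+\delta]$ is $\frac12\int_t^{t+\delta}Q_r\,dr$ plus a centered term of variance $O(1/(K\varepsilon^2))$. Hence this integral concentrates.

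Since $\hat{\mathbf s}$ is a martingale, $\mathbb E|Q_r-Q_t|=O(\sqrt{m(t+\delta)-m(t)})$ for $r\in[t,t+\delta]$. As $m$ is nondecreasing and locally bounded,
$$\limsup_K\int_0^T\mathbb E|Q_t-m(t)|\,dt=O(\sqrt\delta)\quad\text{for every }\delta>0 .$$

Given the data, $\rho/\varepsilon$ has mean $Q_t$ and variance $(\|\Sigma\|_F^2+2\hat{\mathbf s}^{\mathsf T}\Sigma\hat{\mathbf s})/(K\varepsilon)^2$. The expectation of this variance is at most
$$\frac{m'(t)}{K\varepsilon^2}+O\Big(\sqrt{\frac{m'(t)}{K\varepsilon^2}}\Big),$$
whose integral over $[0,T]$ vanishes. Together with (15), this gives $\int_0^T\|\rho/\varepsilon-m(t)\|_j\,dt\to0$ for every $j$.

*Step 3: The limit equation.* Let $f$ be a subsequential limit of $f_\pi$. It is locally Lipschitz and convex in $t$, and the $t$-derivatives converge almost everywhere. Use (11) in the linear scaling. In the quadratic scaling, use (12) and the left side of (11). By Step 2,
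$$\partial_\tau f=\Gamma(2\partial_tf)\quad\text{almost everywhere.}$$

Mrs. Gerber's lemma for symmetric channels [13], [14] states the following. If $K$ binary inputs have joint entropy at least $K(\log2-\kappa)$, their mutual information across a memoryless binary-input symmetric channel is at least that of $K$ independent copies of $S_\kappa$. Hence $f(0,t)\le\psi(t)$, using (3) in the quadratic scaling.

*Step 4: The lower bound.* Convexity of $\Gamma$ gives, almost everywhere,
$$\partial_\tau f-2\Gamma'(m)\partial_tf\ge\Gamma(m)-m\Gamma'(m).$$
Integrate along almost every line $t=t_0+2\Gamma'(m)(1-\tau)$, and let $t_0\downarrow0$.

*Step 5: The upper bound.* By (15), we can choose $B'$ such that $2\Gamma'(2\partial_t^+f)\le B'(1+t)$. Let $\eta>0$. Suppose that $f-g-\eta\tau$ attains its maximum over the compact set $\{(1+t)e^{B'\tau}\le T\}$ at a point with $\tau>0$.

At that point put $m=2\partial_t^+f$ and $v=2\Gamma'(m)$. For small $h>0$, the point $(\tau-h,t+vh)$ lies in the same set. The derivative $\partial_t^+f$ is an infimum of continuous difference quotients, so it is upper semicontinuous. Convexity in $t$ and the limit equation therefore give
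$$f(\tau,t)\le f(\tau,t+vh)-\frac{vhm}2\le f(\tau-h,t+vh)+h\big[\Gamma(m)-m\Gamma'(m)\big]+o(h).$$
On the other hand, $m'\Gamma'(m)-\Gamma(m')\le m\Gamma'(m)-\Gamma(m)$ for all $m'$. Hence
$$g(\tau,t)\ge g(\tau-h,t+vh)+h\big[\Gamma(m)-m\Gamma'(m)\big].$$
So $f-g-\eta\tau$ is larger at the new point by at least $\eta h-o(h)$, a contradiction. The maximum is thus attained at $\tau=0$, where it is nonpositive. Let $\eta\downarrow0$ and $T\to\infty$. ∎

## Appendix C: Overlaps above the Critical Load

Throughout this appendix, $R>R^\star$.

**Lemma 3.** *Fix $r>0$ and a sequence $t_K\to0$. Under the uniform prior, $\Pr\{|\rho|\ge r\}$ is exponentially small in $K$, uniformly over $(n,t_0)$ with $n\le N$ and $t_0\le t_K$.*

*Proof.* We have $G(m)/R-\psi_0^*(m)\le-(1-R^\star/R)m^2/4$. So $g(1,t)=O(t^2)$ in the linear scaling with $\kappa=0$. Fix $t>0$ with $g(1,t)<r^2t/32$. By Proposition 2, (8) and Markov's inequality, the median of $\log Z_{\pi_0}(n,t_0+t)$ is eventually at most $Kr^2t/16$.

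By symmetry, we may fix $\mathbf s$ when computing the law of this variable. For a large constant $B$, the convex set
$$\max_{\mathbf u}\|\mathcal V(\mathbf u)\|+\|\mathbf w\|\le B\sqrt K$$
has probability at least $1-e^{-K}$. On this set, $\log Z_{\pi_0}$ is $O(\sqrt K)$-Lipschitz in the underlying standard Gaussians. Concentration of a Lipschitz extension gives, for some $c>0$,
$$\Pr\{\log Z_{\pi_0}(n,t_0+t)\ge Kr^2t/8\}\le e^{-cK}.$$

Let $p=\Pr\{|\rho|\ge r\}$. With probability at least $p/2$, the posterior $\mu$ satisfies $\mu^{\otimes2}\{|\rho|\ge r\}\ge p/2$. Then some set $A=\{\mathbf u:\langle\mathbf u;\mathbf v\rangle\ge r\}$ with $\mathbf v\in\{\pm1\}^K$ has $\mu(A)\ge p/4$. By (8), with probability at least $p/4$ this holds together with $Z_{\pi_0}(n,t_0)\ge p/4$.

Given such data, $\mathbf s\in A$ with probability at least $p/4$. Let $\ell$ be the likelihood ratio of $\mathbf z'=\mathbf z_{t_0+t}-\mathbf z_{t_0}$ under the prior $\mu(\cdot\mid A)$ against pure noise. The event $\mathbf v^{\mathsf T}\mathbf z'\ge Krt$ has probability at least $1/2$ under the first law and at most $e^{-Kr^2t/2}$ under the second. So for large $K$, we have $\ell\ge e^{Kr^2t/4}$ with probability at least $1/4$ under the first law.

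Since $Z_{\pi_0}(n,t_0+t)\ge Z_{\pi_0}(n,t_0)\mu(A)\ell$, we obtain
$$\Pr\big\{Z_{\pi_0}(n,t_0+t)\ge(p/4)^2e^{Kr^2t/4}\big\}\ge p^2/64 .$$
Hence either $(p/4)^2\le e^{-Kr^2t/8}$ or $p^2/64\le e^{-cK}$. ∎

**Lemma 4.** *Let $\sqrt K\ll k\ll K$, $\varepsilon=k/K$, $\gamma=R_{\rm Th}/R$ and $\pi\le e^{k(1+o(1))}\pi_0$. Let $b(t)$ be the largest root of $(b-2)^2=\gamma b^2+2tb$. Then for fixed $j$,*
$$\|\rho/\varepsilon\|_j\le b(t)+o(1)\quad\text{at }(n,\varepsilon t),$$
*uniformly in $n\le N$ and bounded $t$.*

This proves (15). For $\lambda\ge3$ we have $\gamma=0$ and $b(0)=2$.

*Proof.* Let $F=\pi/\pi_0\le e^{k'}$ with $k'\sim k$. Hypercontractivity [18] states that $\mathbb EF(\mathbf u)F(\mathbf u')\le\|F\|_{1+\alpha}^2$ for uniform vectors whose coordinate pairs are independent with correlation $\pm\alpha$. Taking $\alpha=\tanh a$ with $a\ge0$ gives
$$\mathbb E_{\pi\otimes\pi}\,e^{\pm aK\langle\mathbf u;\mathbf u'\rangle}\le(\cosh a)^K\|F\|_{1+\alpha}^2\le e^{Ka^2/2+2k'a}.$$
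Consequently, for $x\ge0$,
$$\pi^{\otimes2}\big\{|\langle\mathbf u;\mathbf u'\rangle|\ge2k'/K+x\big\}\le2e^{-Kx^2/2}.\tag{16}$$

Fix $\delta>0$, and then take $\eta$ and $r$ small. Suppose $b(t)+\delta\le x\le r/\varepsilon$. By (1), (9) and (16),
$$\Pr\{x\le|\rho|/\varepsilon\le(1+\eta)x\}^2\le2\exp\Big(-\frac{K\varepsilon^2}2\Big[(x-2-o(1))^2-(\gamma+\eta)(1+\eta)^2x^2-2t(1+\eta)x\Big]\Big).$$
For small $\eta$, the bracket is at least a positive constant times $x^2$. Summing over a geometric sequence of $x$ shows that this range contributes $o(1)$ to $\mathbb E|\rho/\varepsilon|^j$.

For the event $|\rho|\ge r$, use the first inequality of (9). The variable $X$ for $\pi$ is at most $e^{2k'}$ times the one for $\pi_0$. By Jensen's inequality,
$$\Pr\nolimits_\pi\{|\rho|\ge r\}\le e^{k'}\sqrt{\Pr\nolimits_{\pi_0}\{|\rho|\ge r\}}.$$
By Lemma 3 this is exponentially small, and so it is $o(\varepsilon^j)$. Finally let $\delta\downarrow0$. ∎

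## Appendix D: Proofs of the Main Results

For any secret, $\pi_w\le\pi_0/\Pr\{W=w\}$. The values with probability below $e^{-k}K^{-\lambda-2}$ have total mass at most $K^{-\lambda-2}$. Since $0\le D_\pi=O(K)$, they are negligible in all estimates below. The other values give admissible priors. The estimates are uniform over them, because they hold for every admissible sequence.

**Theorem 1, and Theorem 2(b) for $\lambda=2$.** Proposition 2 gives $\mathbb Ef_{\pi_W}(1,0)\le g(1,0)+o(1)$ for every secret.

For the reverse bound, let $W$ index a quantizer with binary codewords $\mathbf c_W$. Mutual information is subadditive over the coordinates of a memoryless channel and concave in the input law. Hence
$$I(\mathbf s;\mathbf z_t\mid W)\le K\,I(S;\sqrt t\,S+\zeta),$$
where $S\in\{\pm1\}$ has mean $\mathbb E\langle\mathbf s;\mathbf c_W\rangle$. In the linear scaling, take the quantizer from the rate-distortion theorem. In the quadratic scaling, take it from Lemma 1 and use (3). In both cases $\mathbb Ef_{\pi_W}(0,t)\ge\psi(t)-o(1)$.

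Now average the lower bound of Proposition 2 and use $\psi(2\Gamma'(m))\ge m\Gamma'(m)-\psi^*(m)$. Maximizing over $m$ gives
$$\sup_W\mathbb Ef_{\pi_W}(1,0)\to g(1,0).$$

In the linear scaling, $g(1,0)=\mathcal F(\kappa)$. The case $k=0$ gives $D_{\pi_0}(N,0)/K\to\mathcal F(0)$, and (2) proves Theorem 1.

In the quadratic scaling, $\psi^*(m)=(m-2)_+^2/4$, so $g(1,0)=\gamma/(1-\gamma)$. Applying the upper bound with a length $k'$ such that $\sqrt K\ll k'\ll k$ shows that $D_{\pi_0}(N,0)=o(k^2/K)$. With (2), this proves (4) for $\lambda=2$.

**Theorem 2(b) for $\lambda\ge3$.** Sum (12) over $n<N$ and use Lemma 4 with $b(0)=2$. For every prior with $\pi\le e^{k(1+o(1))}\pi_0$,
$$D_\pi(N,0)\le(1+o(1))\frac{N\theta c_\lambda}2\Big(\frac{2k}K\Big)^\lambda.\tag{17}$$
By (2), this is the required upper bound. Using a smaller $k'$ again shows that $D_{\pi_0}(N,0)$ is of lower order.

For the lower bound, apply Lemma 1 to the order-$\lambda$ component of the field. This component is independent of the others and has energy $c_\lambda N$. Hence (5) holds with $q=(1-o(1))c_\lambda(2k/K)^\lambda$, and (2) gives the matching bound.

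**Theorem 2(a).** Here $\mathcal F(0)>0$, so for some $n<N$ the increment $\Delta$ is bounded away from zero. By (12), so is $\mathbb E\rho^2$. Permutation symmetry gives
$$\mathbb E\rho^2=\frac1K+\Big(1-\frac1K\Big)\mathbb E\big(\mathbb E[s_1s_2\mid y_1,\dots,y_n,\mathcal V]\big)^2 .$$
By Pinsker's inequality, $I(s_1s_2;\mathbf y\mid\mathcal V)$ is at least half of the last expectation. ∎
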